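\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ree}{\operatorname{Re}}
\newcommand{\Imm}{\operatorname{Im}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{An elementary proof of the Belomestny--Panov upper bounds\\ for exponential functionals of subordinators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\xi$ be a subordinator with finite L\'evy measure. Belomestny and Panov estimate its Laplace exponent, drift and jump intensity from observations of a stationary process with marginal law $\int_0^\infty e^{-\xi_t}dt$. We give a short, self-contained proof of their upper bounds, with the same rates and the same exceptional probability. It uses no mixing theory and no covering argument. Their condition on the Mellin transform is needed only as a lower bound, and their smoothness condition on the L\'evy measure is kept. We make explicit three requirements which the original proof takes from its auxiliary results: separated observation times, a moment condition and a regular weight function. None of the three can be deleted.
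\end{abstract}

\tableofcontents

\section{Introduction}

With a non-zero subordinator $\xi=(\xi_t)_{t\ge0}$ one associates the exponential functional and the generalized Ornstein--Uhlenbeck process
\begin{equation}\label{GOU}
A_\infty=\int_0^\infty e^{-\xi_t}\,dt,\qquad
X_t=e^{-\xi_t}\Bigl(X_0+\int_0^t e^{\xi_y}\,dy\Bigr).
\end{equation}
The law of $A_\infty$ is invariant for $X$. It occurs in finance, in fragmentation theory and in models of data transmission, see Bertoin and Yor \cite{BY05}. Its complex moments $m(s):=\E[A_\infty^s]$ determine the Laplace exponent $\psi$ of $\xi$ through
\begin{equation}\label{rec}
s\,m(s-1)=\psi(s)\,m(s),\qquad \Ree s>0 .
\end{equation}

Belomestny and Panov \cite{BP13} insert the empirical moments of $X_{t_1},\dots,X_{t_n}$ into \eqref{rec}. From the resulting estimate of $\psi$ they read off the drift $c$ and the jump intensity $a$. Their main result, Theorems 5.1 and 5.3 of \cite{BP13}, concerns one event of probability $1-O(n^{-1-\delta})$. On this event $\psi$ is estimated uniformly on a growing segment, and the errors for $c$ and $a$ are $O(\log^{-r-2}n)$ and $O(\log^{-r-1}n)$, where $r$ is the smoothness of the L\'evy density.

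The difficult part is a uniform deviation bound for the empirical moments. In \cite{BP13} it rests on a Bernstein inequality for strongly mixing sequences, Yokoyama's moment inequality, a two-level covering of the frequency axis and a Borel--Cantelli argument. Exponential mixing of $X$ must be supplied separately; for results of this kind see Fasen \cite{Fasen} and Kevei \cite{Kevei}. The journal paper \cite[Theorem 4.4]{BP15} bounds the quadratic risk instead, and takes mixing as a hypothesis. We know of no other proof of the result of \cite{BP13}.

Our proof uses none of these tools. The idea is to bound the expected excess $\E(|S(s)|-x)_+$ of the normalized empirical error $S(s)$ over a level $x$, instead of its tail probability. Since $S$ is holomorphic and the excess is convex, the mean value property turns a bound at each point into a bound for the supremum. Since the excess is Lipschitz, $S(s)$ may be replaced by anything close to it in $L^1$. Restarting $X$ from fresh initial values gives such a replacement, made of two sums of independent variables. For those, the inequality $e^{y}\le1+y+y^2$, $y\le1$, is enough.

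Each of these devices is classical. The restart is the coupling behind the geometric moment contraction of Wu and Shao \cite{WS}. Alternating blocks go back to Bernstein, see Wintenberger \cite{Win}, and the truncation is that of Fuk and Nagaev \cite{FN}. Related inequalities for dependent data are due to Liu, Xiao and Wu \cite{LXW} and to Dedecker and Fan \cite{DF}. The mean value property is a standard way to bound random analytic functions, see \cite{HKPV}. The bias is treated as in \cite{BP13}, which follows Belomestny and Rei\ss\ \cite{BR}. Our contribution is to combine these devices into a complete elementary argument.

The hypotheses need two comments. First, \cite{BP13} assumes $|m(u+\ii v)|\asymp e^{-\gamma|v|}$. We show that no subordinator with finite L\'evy measure has this property. So the printed upper bounds hold for an empty reason, and the minimax lower bound which accompanies them cannot hold. We prove the upper bounds under the lower estimate on $|m|$ alone, which every such subordinator satisfies with $\gamma=\pi/2$. Second, the proof in \cite{BP13} inherits conditions on the sampling, on $u$ and on the weight from its auxiliary results. We list what we need as (B1)--(B3), and show that none of these can be deleted.

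Section \ref{sec:ass} contains the assumptions, and Section \ref{sec:est} recalls the estimators. The theorems are stated and derived in Section \ref{sec:th}. All auxiliary results they use, including the uniform deviation bound, are proved in the Appendix.

\section{Assumptions on the model}\label{sec:ass}

\subsection{Subordinators}

The following is assumed throughout.
\begin{description}
\item[(A1)] $\xi$ is a subordinator with drift $c\ge0$ and L\'evy measure $\nu$, where $a:=\nu(0,\infty)<\infty$ and $a+c>0$.
\end{description}
For $\Ree s\ge0$ we then have $\E e^{-s\xi_t}=e^{-t\psi(s)}$, with
\begin{equation}\label{psi}
\psi(s)=cs+\int_0^\infty(1-e^{-sx})\,\nu(dx),\qquad |\psi(s)|\le c|s|+2a .
\end{equation}
By Lemma \ref{lem:rec}, $m(\sigma)$ is finite for all real $\sigma>-1$, and \eqref{rec} holds. In particular $m$ is holomorphic on $\{\Ree s>-1\}$.

The value $X_0$ is independent of $\xi$ and distributed as $A_\infty$. Reversing the increments of $\xi$ on $[0,t]$ shows that $X_t$ has the law of $\int_0^te^{-\xi_y}dy+e^{-\xi_t}X_0$, which is again that of $A_\infty$. The data are $Z_k:=X_{t_k}$, $k=1,\dots,n$, for deterministic times $0=t_0<t_1<\dots<t_n$.

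\subsection{Further assumptions}

Fix $u>0$ and $\eps\in(0,1)$. Fix also an integrable weight $w\ge0$, supported on $[\eps,1]$, with $\int w>0$. We write $\mathcal Fh(v)=\int e^{-\ii vx}h(x)\,dx$, and similarly for measures. Put $\bar\nu(dx)=e^{-ux}\nu(dx)$ and $g=\mathcal F\bar\nu$.
\begin{description}
\item[(A2)] There are $\gamma,L>0$ such that $|m(u+\ii v)|\ge Le^{-\gamma v}$ for all large $v$.
\item[(A3)] For some $r>0$ the derivative $\bar\nu^{(r)}$ is bounded on $\R$. That is, $(\ii v)^rg(v)$ is the distributional Fourier transform of a function $\bar\nu^{(r)}\in L^\infty(\R)$.
\end{description}
Assumptions (A1) and (A3) are those of \cite{BP13}. Our (A2) is the lower half of the one there; a one-sided condition is also used in \cite{BP15}. The remaining conditions are as follows.
\begin{description}
\item[(B1)] $t_k-t_{k-1}\ge\Delta$ for all $k$, with a fixed $\Delta>0$.
\item[(B2)] $m(p(u-1))<\infty$ for some $p>4$. This is automatic if $u>3/4$.
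\item[(B3)] $\mathcal Fw\in L^1(\R)$. This holds if $w$ is Lipschitz on $\R$.
\end{description}
Proposition 6.2 of \cite{BP13} requires a stationary, exponentially mixing sample, and (B1) takes the place of this. The same proposition requires a non-negative exponent and is needed at $u-1$. It therefore covers $u\ge1$, which is more restrictive than (B2). Condition (B3) is equivalent to the hypothesis on the weight in Lemma 6.3 of \cite{BP13}.

\medskip\noindent\textbf{Example.} Take any $c\ge0$, an integer $r\ge1$ and $\nu(dx)=x^re^{-x}dx$ on $(0,\infty)$. Let $t_k=k$ and $u=1$, and let $w$ be a tent function on $[\eps,1]$. All six conditions hold, with $\gamma=\pi/2$ by Proposition \ref{prop:A2}.

\section{Estimation of the L\'evy triplet}\label{sec:est}

\subsection{The Laplace exponent}

The empirical version of \eqref{rec} is
\[
m_n(s):=\frac1n\sum_{k=1}^nZ_k^s,\qquad \hat\psi_n(s):=s\,\frac{m_n(s-1)}{m_n(s)} .
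\]
It is used at $s=u+\ii v$ with $v\in[\eps V_n,V_n]$, where $V_n\to\infty$. On the event constructed in Theorem \ref{thm:psi}, the denominator has no zeros on this segment.

\subsection{The parameters $a$ and $c$}

By \eqref{psi},
\begin{equation}\label{lin}
\psi(u+\ii v)=a+c(u+\ii v)-g(v).
\end{equation}
Neglecting $g$ and applying weighted least squares gives the estimators of \cite{BP13}:
\begin{equation}\label{est}
\tilde c_n=\frac{\int y\,w(y)\Imm\hat\psi_n(u+\ii yV_n)\,dy}{V_n\int y^2w(y)\,dy},\qquad
\tilde a_n=\frac{\int w(y)\Ree\hat\psi_n(u+\ii yV_n)\,dy}{\int w(y)\,dy}-u\,\tilde c_n .
\end{equation}

\section{Theoretical study}\label{sec:th}

The letter $C$ denotes constants which do not depend on $n$ and may change from line to line.

\begin{thm}\label{thm:psi}
Assume (A1), (A2), (B1) and (B2). Let $V_n\to\infty$ in such a way that
\begin{equation}\label{Lambda}
\Lambda_n:=V_ne^{\gamma V_n}\sqrt{\log V_n}=o\bigl(\sqrt{n/\log n}\bigr).
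\end{equation}
Then there are constants $\alpha,\beta,\delta>0$ and events $\W_n$ with $\PP(\W_n)>1-\alpha n^{-1-\delta}$ on which
\begin{equation}\label{main}
\sup_{v\in[\eps V_n,V_n]}\bigl|\hat\psi_n(u+\ii v)-\psi(u+\ii v)\bigr|\le\beta\Lambda_n\sqrt{\frac{\log n}{n}} .
\end{equation}
\end{thm}

\begin{proof}
\textbf{1.} It suffices to treat large $n$: for the others, take $\W_n=\emptyset$ and enlarge $\alpha$. By \eqref{Lambda}, $V_n=O(\log n)$. Apply Proposition \ref{prop:unif} with $V=V_n$, once for $\sigma_0=u$ and once for $\sigma_0=u-1$. After decreasing $\delta$, we obtain an event $\W_n$ of the required probability on which
\[
|(m_n-m)(\sigma+\ii v)|\le e_n:=C\sqrt{\frac{\log V_n\,\log n}{n}},\qquad \sigma\in\{u-1,u\},\quad |v|\le V_n .
\]

\textbf{2.} Let $s=u+\ii v$ with $v\in[\eps V_n,V_n]$. By \eqref{Lambda}, $e_n=o(e^{-\gamma V_n})$. Hence (A2) gives $|m_n(s)|\ge\frac L2e^{-\gamma V_n}$ on $\W_n$. By \eqref{rec},
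\[
\hat\psi_n(s)-\psi(s)=\frac{s\,(m_n-m)(s-1)-\psi(s)\,(m_n-m)(s)}{m_n(s)} .
\]
By \eqref{psi}, the numerator has modulus at most $CV_ne_n$ on $\W_n$. This gives \eqref{main}.
\end{proof}

\begin{thm}\label{thm:ac}
Assume (A1)--(A3) and (B1)--(B3), and let $V_n=\kappa\log n$ with $0<\kappa<1/(2\gamma)$. Then there are $\zeta_1,\zeta_2>0$ such that, on the events $\W_n$ of Theorem \ref{thm:psi},
\[
|\tilde c_n-c|\le\frac{\zeta_1}{\log^{r+2}n},\qquad |\tilde a_n-a|\le\frac{\zeta_2}{\log^{r+1}n}.
\]
\end{thm}

\begin{proof}
For $j=0,1$ put
\[
I_j:=\int y^jw(y)\bigl[(\hat\psi_n-\psi)(u+\ii yV_n)-g(yV_n)\bigr]\,dy .
\]
By \eqref{lin} and \eqref{est},
\begin{equation}\label{err}
\tilde c_n-c=\frac{\Imm I_1}{V_n\int y^2w(y)\,dy},\qquad
\tilde a_n-a=\frac{\Ree I_0}{\int w(y)\,dy}-u(\tilde c_n-c).
\end{equation}
Since $\gamma\kappa<1/2$, condition \eqref{Lambda} holds, and the right side of \eqref{main} is $n^{\gamma\kappa-1/2+o(1)}=o(V_n^{-r-1})$. Together with Lemma \ref{lem:bias}, this gives $|I_j|\le CV_n^{-r-1}$ on $\W_n$. Both bounds now follow from \eqref{err}.
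\end{proof}

The next statement is not used in the proofs above. It explains the form of (A2). Part (i) is known, and much finer asymptotics are given by Patie and Savov \cite{PS}.

\begin{prop}\label{prop:A2}
Assume (A1), and let $u>0$.
\begin{enumerate}
\item[(i)] There is $L>0$ such that $|m(u+\ii v)|\ge L|v|^{u+1/2}e^{-\pi|v|/2}$ for $|v|\ge1$. Thus (A2) holds with $\gamma=\pi/2$.
\item[(ii)] If $|m(u+\ii v)|=O(e^{-\gamma|v|})$ for some $\gamma>0$, then $c=0$.
\item[(iii)] There is no $\gamma>0$ for which $e^{\gamma|v|}|m(u+\ii v)|$ stays between two positive constants as $|v|\to\infty$.
\end{enumerate}
\end{prop}

\begin{proof}
\textbf{1.} Bertoin and Yor \cite{BY01} proved that there is a random variable $R>0$, independent of $A_\infty$, such that $\E R^k=\psi(1)\cdots\psi(k)$ for all integers $k\ge1$ and $A_\infty R$ is standard exponential. Hence
\begin{equation}\label{fact}
|m(u+\ii v)|\,|\E R^{u+\ii v}|=|\Gamma(1+u+\ii v)|\sim\sqrt{2\pi}\,|v|^{u+1/2}e^{-\pi|v|/2}.
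\end{equation}
Since $|\E R^{u+\ii v}|\le\E R^u<\infty$, we get (i).

\textbf{2.} If $T>0$ is a bounded random variable, then $\E T^{u+\ii v}$ cannot decay exponentially in $|v|$. Otherwise, by Fourier inversion, the non-zero measure $e^{uy}\,\PP(\log T\in dy)$ would have a real-analytic density vanishing on a half-line. If $c>0$ then $A_\infty\le1/c$, and (ii) follows.

\textbf{3.} Suppose that $\gamma$ is as in (iii). Then $\gamma<\pi/2$ by (i), so $\E R^{u+\ii v}$ decays exponentially by \eqref{fact}. Also $c=0$ by (ii), so $\E R^k\le a^k$ for all $k$, and $R\le a$. This contradicts Step 2.
\end{proof}

\begin{rem}
By (iii), no model meets the hypotheses of Theorems 5.1 and 5.3 of \cite{BP13} as printed. Theorems \ref{thm:psi} and \ref{thm:ac} establish the same conclusions for a non-empty class. The minimax lower bound for $c$ in \cite[Theorem 5.4]{BP13} cannot hold as printed. Nor is it saved by relaxing $\asymp$ to any condition which retains exponential decay, since by (ii) the estimator $0$ is then exact. We make no claim of optimality.
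\end{rem}

\section{Appendix. Additional proofs}

The first lemma is well known, see \cite{CPY,BY05}. We include the usual argument.

\begin{lem}\label{lem:rec}
Under (A1), $m(\sigma)<\infty$ for all $\sigma>-1$, and \eqref{rec} holds.
\end{lem}

\begin{proof}
We have $\E A_\infty=1/\psi(1)<\infty$. Write $\int_t^\infty e^{-\xi_y}dy=e^{-\xi_t}A^{(t)}$, where $A^{(t)}$ is independent of $\xi_t$ and distributed as $A_\infty$. Differentiating the $s$-th power of the left side in $t$ gives
\[
A_\infty^s=s\int_0^\infty e^{-s\xi_t}\bigl(A^{(t)}\bigr)^{s-1}dt,\qquad \Ree s>0 .
\]
For real $s>0$, Tonelli's theorem yields \eqref{rec} as an identity in $(0,\infty]$. Starting from $m(0)=1$, we see that all positive moments are finite. Hence so is $m(s-1)$ for every $s>0$. Fubini's theorem now gives \eqref{rec} for complex $s$.
\end{proof}

\begin{lem}\label{lem:ind}
Let $U_i$ be finitely many independent centred real random variables. For $p\ge2$ and $x\in\R$,
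\[
\E\Bigl(\sum_iU_i-x\Bigr)_+\le\exp\Bigl(\sum_i\E U_i^2-x\Bigr)+\sum_i\E|U_i|^p .
\]
\end{lem}

\begin{proof}
Since $y\le(y\wedge1)+|y|^p$ and $y_+\le e^y$ for all real $y$,
\[
\Bigl(\sum_iU_i-x\Bigr)_+\le e^{-x}\prod_ie^{U_i\wedge1}+\sum_i|U_i|^p .
\]
Since $e^{y\wedge1}\le1+y+y^2$, we have $\E e^{U_i\wedge1}\le\exp(\E U_i^2)$. Take expectations.
\end{proof}

We now come to the uniform deviation bound.

\begin{prop}\label{prop:unif}
Assume (A1) and (B1). Let $\sigma_0>-1$ satisfy $m(p\sigma_0)<\infty$ for some $p>4$. Then there are $C,\delta>0$ such that, whenever $2\le V\le n$,
\[
\PP\Bigl\{\sup_{|v|\le V}|(m_n-m)(\sigma_0+\ii v)|>C\sqrt{\frac{\log V\,\log n}{n}}\Bigr\}\le CVn^{-1-\delta}.
\]
\end{prop}

\begin{proof}
Decrease $p$ slightly, keeping $p>4$. We can then choose $\rho\in(0,1)$ such that $\sigma_0-\rho>-1$ and $m(p\sigma)$ is bounded for $|\sigma-\sigma_0|\le\rho$. Fix $0<\delta<p/2-2$ and put
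\[
Q:=\{\sigma+\ii v:\ |\sigma-\sigma_0|\le\rho,\ |v|\le V+\rho\},
\]
\[
b:=\sqrt{\frac{n\log V}{\log n}},\qquad S(s):=\frac1b\sum_{k=1}^n\bigl(Z_k^s-m(s)\bigr).
\]
In Steps 1 and 2 the point $s=\sigma+\ii v\in Q$ is fixed. No constant depends on $s$, $V$ or $n$.

\medskip\noindent\textbf{Step 1. Restarting the process.}
Let $A_0,A_1,\dots$ be copies of $A_\infty$, independent of each other and of $(X_0,\xi)$. For $k>j$ define
\[
Z_{k,j}:=e^{-(\xi_{t_k}-\xi_{t_j})}A_j+\int_{t_j}^{t_k}e^{-(\xi_{t_k}-\xi_y)}\,dy .
\]
By \eqref{GOU}, $Z_k$ is given by the same formula with $Z_j$ in place of $A_j$. So $(Z_{k,j})_{k>j}$ has the law of $(Z_k)_{k>j}$ and is independent of $Z_j$. Moreover, by (B1),
\[
\E|Z_k-Z_{k,j}|\le2m(1)\,q^{k-j},\qquad q:=e^{-\psi(1)\Delta}<1 .
\]
The difference $D:=Z_k^s-Z_{k,j}^s$ satisfies $\E|D|^4\le C$ and
\[
|D|\le|s|\,|Z_k-Z_{k,j}|\,\bigl(Z_k^{\sigma-1}+Z_{k,j}^{\sigma-1}\bigr).
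\]
The last factor has a bounded moment of order $1/2$, because $(\sigma_0-\rho-1)/2>-1$. H\"older's inequality with exponents $3$ and $3/2$ therefore gives $\E|D|^{1/3}\le C(Vq^{k-j})^{1/3}$. By H\"older's inequality again, $\E|D|^2\le(\E|D|^{1/3})^{6/11}(\E|D|^4)^{5/11}$. Hence
\begin{equation}\label{couple}
\|Z_k^s-Z_{k,j}^s\|_{L^2}\le C\min\bigl\{1,(Vq^{k-j})^{1/11}\bigr\}.
\end{equation}

\medskip\noindent\textbf{Step 2. The excess at one point.}
Fix $\omega\in\{\pm1,\pm\ii\}$. Let $Y_k:=b^{-1}\Ree[\omega(Z_k^s-m(s))]$, and define $Y_{k,j}$ in the same way from $Z_{k,j}$. For $k>j$ we have $\E[Y_jY_k]=\E[Y_j(Y_k-Y_{k,j})]$. So the Cauchy--Schwarz inequality and \eqref{couple} give, for any set $B$ of indices,
\begin{equation}\label{var}
\E\Bigl(\sum_{k\in B}Y_k\Bigr)^2\le\frac{C|B|}{b^2}\sum_{d\ge0}\min\bigl\{1,(Vq^d)^{1/11}\bigr\}
\le\frac{C_1|B|\log V}{b^2}=C_1\frac{|B|}{n}\log n .
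\end{equation}

Let $\ell:=\lceil\log^2n\rceil$. Split $\{1,\dots,n\}$ into the blocks $B_i:=\{k\le n:\ i\ell<k\le(i+1)\ell\}$, and restart the process one block ahead of each of them:
\[
U_0:=\sum_{k\in B_0}Y_k,\qquad U_i:=\sum_{k\in B_i}Y_{k,(i-1)\ell}\quad(i\ge1).
\]
The $U_i$ with even $i$ use different initial values and the increments of $\xi$ over disjoint intervals, so they are independent. The same holds for odd $i$. By \eqref{couple} and $V\le n$,
\begin{equation}\label{L1}
\E\Bigl|\Ree[\omega S(s)]-\sum_iU_i\Bigr|\le\frac{Cn}{b}\,(Vq^{\ell})^{1/11}\le Cn^{-1-\delta}.
\end{equation}
Each $U_i$ has the law of $\sum_{k\in B_i}Y_k$. Thus \eqref{var} and Minkowski's inequality give
\[
\sum_i\E U_i^2\le C_1\log n,\qquad
\sum_i\E|U_i|^p\le\frac{Cn\ell^{p-1}}{b^p}\le Cn^{1-p/2}\log^{3p}n\le Cn^{-1-\delta}.
\]
Apply Lemma \ref{lem:ind} with $x:=(C_1+1+\delta)\log n$ to the even and to the odd blocks, and add \eqref{L1}. This yields $\E(\Ree[\omega S(s)]-2x)_+\le Cn^{-1-\delta}$. Since $|z|\le2\max_\omega\Ree[\omega z]$, we conclude that
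\begin{equation}\label{excess}
\E\bigl(|S(s)|-4x\bigr)_+\le Cn^{-1-\delta},\qquad s\in Q .
\end{equation}

\medskip\noindent\textbf{Step 3. The supremum.}
The function $S$ is holomorphic. For $|v|\le V$, its value at $\sigma_0+\ii v$ is therefore its average over a disc of radius $\rho$ contained in $Q$. The map $z\mapsto(|z|-4x)_+$ is convex and non-negative, so by Jensen's inequality
\[
\sup_{|v|\le V}\bigl(|S(\sigma_0+\ii v)|-4x\bigr)_+\le\frac1{\pi\rho^2}\iint_Q\bigl(|S(\sigma+\ii y)|-4x\bigr)_+\,d\sigma\,dy .
\]
By \eqref{excess}, the right side has expectation at most $CVn^{-1-\delta}$. Markov's inequality gives
\[
\PP\Bigl\{\sup_{|v|\le V}|S(\sigma_0+\ii v)|>4x+1\Bigr\}\le CVn^{-1-\delta}.
\]
This is the claim, because $m_n-m=(b/n)S$ and $(b/n)(4x+1)\le C\sqrt{\log V\,\log n/n}$.
\end{proof}

\begin{rem}
If the $Z_k$ are independent copies of $A_\infty$, the same proof works with $Z_{k,j}:=Z_k$. So Theorems \ref{thm:psi} and \ref{thm:ac} also hold for such data, without (B1).
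\end{rem}

\begin{lem}\label{lem:bias}
Under (A1), (A3) and (B3), for $j=0,1$ and all $V>0$,
\[
\Bigl|\int y^jw(y)g(yV)\,dy\Bigr|\le CV^{-r-1}.
\]
\end{lem}

\begin{proof}
For smooth $\phi$ with compact support in $(0,\infty)$, (A3) gives
\[
\Bigl|\int v^rg(v)\phi(v)\,dv\Bigr|\le\|\bar\nu^{(r)}\|_\infty\|\mathcal F\phi\|_{L^1}.
\]
Mollification does not increase $\|\mathcal F\phi\|_{L^1}$, so this extends to integrable $\phi$ with compact support in $(0,\infty)$. The function $\phi_j(y):=y^{j-r}w(y)$ is the product of $w$ and a smooth compactly supported function. By (B3), $\mathcal F\phi_j$ is a convolution of two integrable functions, and so is integrable. Take $\phi(v)=\phi_j(v/V)$. Then $\|\mathcal F\phi\|_{L^1}=\|\mathcal F\phi_j\|_{L^1}$, and the left side equals $V^{r+1}|\int y^jw(y)g(yV)\,dy|$.
\end{proof}

This completes the proof of both theorems. It remains to justify the presence of (B1)--(B3).

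\begin{prop}
Theorem \ref{thm:psi} becomes false if (B1) or (B2) is deleted. Theorem \ref{thm:ac} becomes false if (B3) is deleted.
\end{prop}

\begin{proof}
In all three cases we take $\gamma=\pi/2$, as Proposition \ref{prop:A2} allows.

\textbf{1.} For (B1), take $c=0$, $\nu(dx)=xe^{-x}dx$, $u=1$ and $t_k=1-2^{-k}$. Almost surely $\xi$ has no jump near time $1$, so $Z_k=X_1+O(2^{-k})$. Hence $m_n(\sigma+\ii V_n)=X_1^{\sigma+\ii V_n}+O(V_n/n)$ for $\sigma=0,1$. It follows that $|\hat\psi_n(1+\ii V_n)|\to\infty$ almost surely, whereas $|\psi|\le2a$.

\textbf{2.} For (B2), take $c=0$, $\nu(dx)=x(1+x)^{-3}dx$, $u=1/4$, $t_k=k$ and $V_n=\lfloor\log\log n\rfloor$. Consider large $n$ with $V_{n-1}=V_n$. Put $s=u+\ii V_n$ and
\[
N_j:=\sum_{k\le j}\bigl(sZ_k^{s-1}-\psi(s)Z_k^s\bigr),\qquad
E_j:=\Bigl\{|N_j|\le n^{-0.45}\sum_{k\le j}Z_k^u\Bigr\},\qquad j=n-1,n .
\]
The theorem would give $\PP(E_j^c)=O(1/n)$. Then, with probability tending to one, $E_{n-1}$ holds together with $Z_{n-1}\le n$ and $\sum_{k<n}Z_k^u\le n\log n$. Independently, with probability at least $n^{-0.8}/(C\log n)$, the process $\xi$ has a jump larger than $2\log n$ in $(n-n^{-0.8},n]$. If all this happens, then $Z_n\le3n^{-0.8}$. So $|N_n|\ge n^{0.6}/C$, and $E_n$ fails. This contradicts $\PP(E_n^c)=O(1/n)$.

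\textbf{3.} For (B3), take $c=u=r=1$ and $w=\mathbf 1_{[\eps,1]}$. Given $0\le h\in L^\infty[0,1]$, let $\bar\nu$ have the continuous density $f$ which equals $\int_0^xh$ on $[0,1]$, is affine on $[1,2]$, and vanishes elsewhere. Then (A3) holds. Integration by parts gives
\[
V_n^2\int_\eps^1\Ree g(yV_n)\,dy=-V_n\int_0^2f'(x)K(V_nx)\,dx,
\]
where
\[
K(z):=\int_\eps^1\frac{\sin yz}{y}\,dy=\frac{\eps^{-1}\cos\eps z-\cos z}{z}+O(z^{-2}),\qquad z\to\infty .
\]
The contribution of $[1,2]$ is bounded in $n$. That of $[0,1]$ is a linear functional of $h$ with norm $\int_0^{V_n}|K|\to\infty$. By the Banach--Steinhaus theorem it is unbounded in $n$ for some $h$. Passing to $h_+$ or $h_-$, we may take $h\ge0$. By Theorem \ref{thm:psi}, $\Ree I_0$ is then not $O(V_n^{-2})$ on $\W_n$. By \eqref{err}, the two bounds of Theorem \ref{thm:ac} cannot both hold.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BP13} D. Belomestny and V. Panov. Statistical inference for exponential functionals of L\'evy processes. arXiv:1312.4731, 2013.

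\bibitem{BP15} D. Belomestny and V. Panov. Statistical inference for generalized Ornstein--Uhlenbeck processes. \emph{Electron. J. Statist.} 9 (2015), 1974--2006. Numbering as in arXiv:1503.03381.

\bibitem{BR} D. Belomestny and M. Rei\ss. Spectral calibration of exponential L\'evy models. \emph{Finance Stoch.} 10 (2006), 449--474.

\bibitem{BY01} J. Bertoin and M. Yor. On subordinators, self-similar Markov processes and some factorizations of the exponential variable. \emph{Electron. Commun. Probab.} 6 (2001), 95--106.

\bibitem{BY05} J. Bertoin and M. Yor. Exponential functionals of L\'evy processes. \emph{Probab. Surv.} 2 (2005), 191--212.

\bibitem{CPY} P. Carmona, F. Petit and M. Yor. On the distribution and asymptotic results for exponential functionals of L\'evy processes. In \emph{Exponential Functionals and Principal Values Related to Brownian Motion}, Bibl. Rev. Mat. Iberoamericana, Madrid, 1997.

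\bibitem{DF} J. Dedecker and X. Fan. McDiarmid's martingale for a class of iterated random functions. arXiv:1402.4105, 2014.

\bibitem{Fasen} V. Fasen. Asymptotic results for sample autocovariance functions and extremes of integrated generalized Ornstein--Uhlenbeck processes. \emph{Bernoulli} 16 (2010), 51--79.

\bibitem{FN} D. Kh. Fuk and S. V. Nagaev. Probability inequalities for sums of independent random variables. \emph{Theory Probab. Appl.} 16 (1971), 643--660.

\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag. \emph{Zeros of Gaussian Analytic Functions and Determinantal Point Processes}. American Mathematical Society, 2009.

\bibitem{Kevei} P. Kevei. Ergodic properties of generalized Ornstein--Uhlenbeck processes. arXiv:1606.01232, 2016.

\bibitem{LXW} W. Liu, H. Xiao and W. B. Wu. Probability and moment inequalities under dependence. \emph{Statist. Sinica} 23 (2013), 1257--1272.

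\bibitem{PS} P. Patie and M. Savov. Bernstein-gamma functions and exponential functionals of L\'evy processes. arXiv:1604.05960, 2016.

\bibitem{Win} O. Wintenberger. Deviation inequalities for sums of weakly dependent time series. arXiv:0911.1682, 2009.

\bibitem{WS} W. B. Wu and X. Shao. Limit theorems for iterated random functions. \emph{J. Appl. Probab.} 41 (2004), 425--436.

\end{thebibliography}
\end{document}
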